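# A short proof of the parameterized approximation bound for the mixed and windy Capacitated Arc Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of van Bevern, Komusiewicz, and Sorge: a polynomial-time $\alpha(n)$-approximation for the $n$-vertex metric asymmetric Traveling Salesperson Problem implies a polynomial-time $(8\alpha(C+1)+27)$-approximation for the mixed and windy Capacitated Arc Routing Problem. Here, $C$ counts the weakly connected components formed by the arcs and edges of positive demand. The proof splits a single tour greedily and analyzes the result by renumbering a sum and counting twice. It needs neither the pairings, Hall's theorem, and auxiliary walks of the original analysis nor the shifted splittings of classical tour partitioning. It also lowers the factor to $2\alpha(C+1)+8$ within the original running time. We reprove the two accompanying bounds for Rural Postman problems as well.

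## 1 Introduction

In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [11], identical vehicles leave a depot, serve the roads of a network, and return. No vehicle may serve more demand than it can carry, and the total travel cost is to be minimized. With one vehicle and no capacity bound, one speaks of the Rural Postman Problem (RPP).

### 1.1 Mixed and windy variants

Road networks are *mixed* if they have both one-way and two-way roads, and *windy* if the cost of a road may depend on the direction of travel.

**Definition 1.1 (Steps and walks).** Let $G=(V,E,A)$ be a mixed graph with undirected edges $E$ and directed arcs $A$. Loops are allowed, but no two vertices are joined by both an edge and an arc. Let $c\colon V\times V\to\mathbb N\cup\{0,\infty\}$ be travel costs.

A *step* is a pair $(u,v)$ with $(u,v)\in A$ or $\{u,v\}\in E$. It *traverses* this arc or edge and has *tail* $u$, *head* $v$, and cost $c(u,v)$. A *walk* is a sequence of steps, each starting where its predecessor ends. It is *closed* if it ends where it starts. Costs of walks and of collections of steps or walks are summed with multiplicity.

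We say "arc" for members of $E\cup A$ when the distinction does not matter.

**Problem 1.2 (Mixed and windy CARP, MWCARP).**
*Instance:* $G$ and $c$ as above, a depot $v_0\in V$, demands $d\colon E\cup A\to\mathbb N\cup\{0\}$, and a capacity $Q$.
*Task:* Find a cheapest family $W$ of closed walks through $v_0$, called *routes*, and assign each arc of positive demand to exactly one route that traverses it. This route *serves* the arc. No route may serve more than $Q$ units of demand.

**Problem 1.3 (Mixed and windy RPP, MWRPP).**
*Instance:* $G$ and $c$ as above and a set $R\subseteq E\cup A$ of required arcs.
*Task:* Find a cheapest closed walk that traverses every arc of $R$.

The directed RPP (DRPP) is the case $E=\emptyset$.

### 1.2 An obstacle: asymmetric distances

Already DRPP contains the following problem, as one sees by placing a required loop of cost zero at each vertex.

**Problem 1.4 (Metric asymmetric TSP, $\triangle$-ATSP).**
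*Instance:* A set of vertices with nonnegative, possibly asymmetric distances that obey the triangle inequality.
*Task:* Find a cheapest cycle through all vertices.

Asymmetry causes a second difficulty when one cuts a tour into segments and sends one vehicle to each. Suppose that a segment passes close to the depot. With symmetric distances, both of its ends are then cheap to connect, since the segment can be followed in either direction. With asymmetric distances, we only learn that it is cheap to go *from its start to the depot* and *from the depot to its end*. The vehicle needs exactly the opposite two connections.

### 1.3 Our contributions

We observe that this second difficulty disappears on summing over all segments. Each cut point is the end of one segment and the start of the next. Hence the connections that we can bound and the connections that we need have *the same total cost*. This gives a short proof of the following theorem.

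**Theorem 1.5.** *Suppose that $n$-vertex $\triangle$-ATSP has an $\alpha(n)$-approximation running in $t(n)$ time. Let $C$ be the number of weakly connected components of the graph formed by the required arcs or, for MWCARP, by the arcs of positive demand. Then, on $n$-vertex graphs,*

1. *DRPP has an $(\alpha(C)+1)$-approximation running in $t(C)+O(n^3\log n)$ time,*
2. *MWRPP has an $(\alpha(C)+3)$-approximation running in $t(C)+O(n^3\log n)$ time, and*
3. *MWCARP has a $(2\alpha(C+1)+8)$-approximation running in $t(C+1)+O(n^3\log n)$ time.*

This is the main theorem of van Bevern, Komusiewicz, and Sorge [5], except that their factor in part 3 is $8\alpha(C+1)+27$. We prove parts 1 and 2 in Section 3 and part 3 in Section 4. Since $\triangle$-ATSP can be solved exactly in $O(2^nn^2)$ time [4, 13], their 35-approximation improves as follows.

**Corollary 1.6.** *MWCARP has a 10-approximation running in $O(2^CC^2+n^3\log n)$ time.*

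Combined with a constant-factor approximation for $\triangle$-ATSP [15], either version of the theorem gives a constant factor in polynomial time for all $C$.

### 1.4 Related work

Building one tour and then splitting it is known as "route first, cluster second" [3, 17]. For undirected CARP, it yields constant-factor approximations [14, 18]. Two earlier analyses of the splitting phase are close to ours.

**Greedy splitting.** Van Bevern et al. [5] fill one vehicle after the other. They group the resulting segments into pairs and use Hall's theorem to match the pairs to distinct optimal routes. From this matching they obtain pivot arcs and auxiliary walks to and from the depot. They then bound how often these walks overlap, treating up to five boundary segments separately. We keep their algorithm, up to small details, and their idea of reaching the depot along an optimal route. All the constructions just listed are replaced by Equation (1) and Lemma 4.2 below.

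**Shifted splitting.** For customers at vertices, iterated tour partitioning [2, 12] also works with asymmetric distances; see [10] for an exposition and [19] for the asymmetric case. It lays out the demands on a line, cuts at multiples of $Q$ shifted by a random offset, and adds trips for the customers hit by a cut. One then bounds the expected cost and removes the randomness by searching for a good offset or computing an optimal splitting [3, 16]. This method pays for the tour once, whereas we pay twice, so an adaptation to MWCARP can be expected to give a smaller factor than ours. Our aim is a simpler argument. We analyze one fixed greedy splitting, with no offset, no extra trips, and nothing to derandomize.

Our counting step combines two classical ideas. One is the demand weighting in the radial lower bound of Haimovich and Rinnooy Kan [12]. The other is the Next-Fit argument from bin packing, whose connection with tour splitting was studied by Bienstock et al. [6]. We have not seen the exchange of depot connections in Equation (1) used in this way before.

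Section 3 is a condensed form of the construction in [5] and claims no new idea. We phrase its balancing step as a matching of heads to tails, as Frederickson et al. [9] do for the stacker crane problem.

## 2 Preliminaries

To exclude trivial cases, we assume that instances have a solution of finite cost and at least one required or positive-demand arc. In particular, all demands are at most $Q$, and $Q>0$.

We write $\operatorname{dist}(u,v)$ for the least cost of a walk from $u$ to $v$, so $\operatorname{dist}(v,v)=0$. The graph formed by the arcs in $R$ and their end points is $G[R]$. Connectivity always means weak connectivity. We use three textbook facts.

- **Shortest paths.** All distances, together with shortest paths of fewer than $n$ steps, can be computed in $O(n^3)$ time [8].
- **Euler tours.** If a connected multiset of steps enters each vertex as often as it leaves it, then it can be arranged into one closed walk in linear time [7].
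- **Transportation.** A feasible uncapacitated minimum-cost flow problem with $O(n)$ vertices, nonnegative costs, and integer supplies and demands has an integral optimum, which can be found in $O(n^3\log n)$ time [1, Theorem 10.34].

## 3 Rural Postman

One construction provides the tours for all three parts of Theorem 1.5. Let $R\subseteq E\cup A$, and let $z_1,\dots,z_k$ be a list of $k\le n+1$ vertices, repetitions allowed, that meets every component of $G[R]$. A *base tour* is a closed walk that traverses all arcs of $R$ and visits all $z_i$.

**Algorithm 1 (Computing a base tour).**

1. Let $R'$ contain the directed arcs of $R$ and, for each edge of $R$, a cheapest step traversing it.
2. Find a permutation $\pi$ of $R'$ that minimizes $\sum_{a\in R'}\operatorname{dist}(\operatorname{head}(a),\operatorname{tail}(\pi(a)))$. Let $P$ consist of the corresponding shortest paths.
3. Find an $\alpha(k)$-approximate $\triangle$-ATSP cycle on $\{1,\dots,k\}$ for the distances $\operatorname{dist}(z_i,z_j)$. Expand it by shortest paths into a closed walk $Z$ in $G$.
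4. Return an Euler tour $T$ of all steps of $R'$, $P$, and $Z$, taken with multiplicity.

**Lemma 3.1.** *Let $T^*$ be any base tour of finite cost. Let $\gamma=1$ if $R\subseteq A$ and $\gamma=3$ otherwise. In $t(k)+O(n^3\log n)$ time, Algorithm 1 returns a base tour $T$ with $O(n^3)$ steps and*
$$c(T)\le(\alpha(k)+\gamma)\,c(T^*).$$

*Proof.* All distances used are finite, since they are between vertices of $T^*$. Each cycle of $\pi$ arranges its steps and their paths into a closed walk, and $Z$ is closed too. Thus every vertex is entered as often as it is left. The steps are connected, because $Z$ meets every component of $G[R]$ and every path of $P$ starts in $G[R]$. So $T$ exists and is a base tour.

We turn to the cost. Visiting $z_1,\dots,z_k$ in their order of first appearance on $T^*$ gives a $\triangle$-ATSP cycle of cost at most $c(T^*)$. Hence $c(Z)\le\alpha(k)\,c(T^*)$.

If a step $(u,v)\in R'$ does not occur in $T^*$, then it comes from an edge, $T^*$ contains $(v,u)$, and $c(u,v)\le c(v,u)$. For each such step, replace one occurrence of $(v,u)$ by $(v,u),(u,v),(v,u)$. The resulting closed walk $T'$ contains all of $R'$ and costs at most $\gamma\,c(T^*)$. Mark one occurrence of each step of $R'$ in $T'$. Sending each marked step to the cyclically next one is a candidate for $\pi$, and the unmarked parts of $T'$ join the respective heads and tails. Therefore $c(R')+c(P)\le c(T')\le\gamma\,c(T^*)$. Adding $c(Z)$ gives the claimed bound.

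Line 2 is a transportation problem with at most $n$ sources and $n$ sinks. Each step of $R'$ supplies one unit at its head and demands one unit at its tail, and shipping a unit from $u$ to $v$ costs $\operatorname{dist}(u,v)$. Since $|R'|\le n^2$, the tour $T$ consists of $R'$ and $O(n^2)$ shortest paths, so it has $O(n^3)$ steps. The running time now follows from the facts in Section 2. ∎

*Proof of Theorem 1.5, parts 1 and 2.* Choose one vertex from each component of $G[R]$, so that $k=C$. The base tours are then exactly the feasible solutions. Apply Lemma 3.1 with an optimal solution $T^*$. ∎

## 4 Capacitated Arc Routing

We now turn a tour into routes. Call arcs of positive demand *demand arcs*, and let $T$ be a walk from $v_0$ to $v_0$ that traverses all of them.

**Algorithm 2 (Greedy splitting).**

1. Follow $T$ and serve each demand arc at its first traversal. Whenever serving an arc would raise the load of the current segment above $Q$, start a new segment immediately before this traversal.
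2. Let $T_1,\dots,T_\ell$ be the resulting segments, where $T_j$ leads from $x_{j-1}$ to $x_j$ and $x_0=x_\ell=v_0$. Extend each $T_j$ to a route by shortest paths from $v_0$ to $x_{j-1}$ and from $x_j$ to $v_0$. Return the family $W$ of these routes.

No single demand exceeds $Q$, so $W$ is feasible. The rest of the analysis is the following bound.

**Proposition 4.1.** *Let $T$ have finite cost and let $W^*$ be an optimal solution. Then*
$$c(W)\le 2c(T)+2c(W^*).$$

Consider the extra cost of traveling between the ends of $T_j$ through the depot instead of along $T_j$:
$$\delta_j:=\operatorname{dist}(x_{j-1},v_0)+\operatorname{dist}(v_0,x_j)-c(T_j).$$
Since $x_0=x_\ell$, the lists $x_0,\dots,x_{\ell-1}$ and $x_1,\dots,x_\ell$ agree up to order. We may therefore exchange $x_{j-1}$ and $x_j$ under the sum:
$$
\begin{aligned}
c(W)&=c(T)+\sum_{j=1}^{\ell}\bigl(\operatorname{dist}(v_0,x_{j-1})+\operatorname{dist}(x_j,v_0)\bigr)\\
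&=c(T)+\sum_{j=1}^{\ell}\bigl(\operatorname{dist}(v_0,x_{j})+\operatorname{dist}(x_{j-1},v_0)\bigr)
=2c(T)+\sum_{j=1}^{\ell}\delta_j .
\end{aligned}
\tag{1}
$$
Each $\delta_j$ can be bounded without looking at any other segment.

**Lemma 4.2.** *If a closed walk $w$ through $v_0$ shares a vertex with $T_j$, then $\delta_j\le c(w)$.*

*Proof.* Follow $T_j$ to the shared vertex, go once around $w$, and finish $T_j$. This walk leads from $x_{j-1}$ through $v_0$ to $x_j$ and costs $c(T_j)+c(w)$. ∎

*Proof of Proposition 4.1.* The last segment ends at $v_0$, so $\delta_\ell\le0$. For $j<\ell$, let $B_j$ consist of the arcs served by $T_j$ and the next demand arc to be served, which did not fit. The total demand of $B_j$ exceeds $Q$, and each demand arc lies in at most two of the sets $B_j$.

Let $w_a$ be the route of $W^*$ that serves the demand arc $a$. Every $a\in B_j$ has an end point on $T_j$; for the arc that did not fit, this is $x_j$. So Lemma 4.2 gives $\delta_j\le c(w_a)$ for all $a\in B_j$, and hence
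$$Q\,\delta_j\le Q\min_{a\in B_j}c(w_a)\le\sum_{a\in B_j}d(a)\,c(w_a).$$
Summing over $j<\ell$ yields
$$Q\sum_{j<\ell}\delta_j\le 2\sum_{a:\,d(a)>0}d(a)\,c(w_a)\le 2Q\,c(W^*),$$
where the last inequality holds because each route of $W^*$ serves at most $Q$ units of demand. Divide by $Q$ and substitute into (1). ∎

*Proof of Theorem 1.5, part 3.* Let $R$ be the set of demand arcs. Run Algorithm 1 on the list consisting of $v_0$ and one vertex from each component of $G[R]$, so that $k=C+1$. Concatenating the routes of an optimal solution $W^*$ gives a base tour of cost $c(W^*)$. By Lemma 3.1, the computed tour satisfies $c(T)\le(\alpha(C+1)+3)\,c(W^*)$.

Start $T$ at $v_0$ and apply Algorithm 2. By Proposition 4.1,
$$c(W)\le 2\bigl(\alpha(C+1)+3\bigr)c(W^*)+2c(W^*)=\bigl(2\alpha(C+1)+8\bigr)c(W^*).$$
Algorithm 2 scans $O(n^3)$ steps and adds $O(n^2)$ shortest paths. It thus takes $O(n^3)$ time, and the total is $t(C+1)+O(n^3\log n)$. ∎

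**Remark 4.3.** The greedy procedure of [5] also discards the steps before the first and after the last served arc of each segment. By the triangle inequality, this cannot increase the cost of a route. Proposition 4.1 therefore holds for that procedure too, and consequently for a cheapest splitting of $T$.

## 5 Conclusion

Greedy splitting costs at most twice the tour plus twice the optimum, even in mixed and windy graphs. The proof is short because it bounds the depot connections in the directions in which they are easy to bound, and lets the sum over all segments correct the directions.

Proposition 4.1 does not depend on how the tour was found, so better base tours immediately give better routes. This adds interest to a question from [5] that we do not address: can the factor $\alpha(C)+3$ for MWRPP be lowered to $\alpha(C)+3/2$?
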